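# The Sharp Price of Source-Optimal Training in Ridge Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be lost by tuning a source model for its own task before fine-tuning it. The setting is L2-SP ridge regression with Gaussian data, an arbitrary shared covariance, $n_0$ source samples and $n_1\le n_0$ target samples. The *price* is the worst-case ratio between the best target risk reachable from the source-optimal model and the best target risk reachable from any source penalty. It has order $n_0$ under imperfect alignment and is bounded under super-alignment. For identical tasks, where isotropic theory predicts no loss, it has order $1+(n_1^2/n_0)^{1/4}$. Every large gain comes from regularizing the source more strongly. For every target, weaker regularization gains at most a universal factor, and as the risks vanish the sharp factor lies between $2$ and $2+\sqrt2$. Finally, if identical or super-aligned targets have unknown sample size, the best single source penalty has worst-case price of order $n_0^{1/6}$. The bounds concern exact expected risks and do not depend on the dimension.

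## 1 Introduction

### 1.1 Background and Motivation

How much does it cost to train a source model for the wrong objective? Hedges (2025) observed that in L2-SP ridge regression the penalty minimizing source risk generally fails to minimize the risk after fine-tuning. For isotropic data, the direction of the mismatch is set by a task alignment $\rho$. Transfer prefers a stronger penalty when $\rho<1$, a weaker one when $\rho>1$, and the source-optimal one when $\rho=1$. The neural network experiments in that paper are one-sided, always favoring stronger regularization. Han et al. (2026) report the same preference in language models.

That two minimizers differ says little about whether the difference matters. We ask for the largest possible ratio of their risks, over all dimensions, spectra and signals. The answer is very different on the two sides of $\rho=1$, and the ratio can be polynomially large at $\rho=1$ itself.

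The reason is that fine-tuning treats source bias and source variance differently. It multiplies the bias by a second shrinkage factor, which can make it far smaller. It can remove source noise from a direction only by fitting that direction to the target sample, which is smaller and so brings in at least comparable noise. Source-optimal training therefore balances an error that can be repaired against one that cannot.

L2-SP was introduced by Li et al. (2018), and Dar et al. (2024) studied the tuning of its target penalty. The closest work after Hedges (2025) is Shabanzadeh et al. (2026). They prove a deterministic equivalent for the two-stage risk, allowing covariance shift, with an additive error term and conditions on the penalties. They compute its exponents for power-law spectra, from which polynomial gaps on particular instances can be read off. They also find a covariance-shift regime in which one source penalty is rate-optimal for a family of targets. Zhao et al. (2024) compare sequential ridge regression with a different benchmark, joint training.

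It is classical that repeating a ridge fit reduces its bias; this is iterated Tikhonov regularization (Engl et al., 1996). Instance-wise comparisons of ridge with other methods on a single sample appear in Dhillon et al. (2013), Wu et al. (2025) and Kim et al. (2026). Our lower bounds use spiked spectra of the kind familiar from that literature. To our knowledge, no earlier work gives sharp bounds, uniform over covariances, on the loss from source-optimal tuning.

### 1.2 Setup and Overview of Results

We fit ridge regression on Task 0 and then fit Task 1 with a ridge penalty centered at the first solution. Lemma 3.1 gives the resulting risk up to universal constants, uniformly in the covariance and both penalties, whenever that risk is below a universal threshold.

Theorem 3.2 shows that lowering the source penalty below its source-optimal value gains at most a constant factor, whatever the target. It also identifies the sharp limiting constant. Theorem 3.3 bounds the gain from any source penalty on each instance. Our main result, Theorem 3.4, supplies matching examples. For fixed $\rho$, with the target penalty tuned separately for each source model, it gives:

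| Alignment | Order of the worst-case price |
|---|---|
| $0<\rho<1$ | $n_0$ |
| $\rho=1$ | $1+(n_1^2/n_0)^{1/4}$ |
| $\rho>1$ | $1$ |

For identical tasks, source-optimal training is therefore within a constant of optimal on every instance exactly when $n_1=O(\sqrt{n_0})$.

In the isotropic model the transfer-optimal penalty does not depend on $n_1$. Theorem 3.6 measures the failure of this property for general covariance. A source penalty that must serve every $\rho\ge1$ and every $n_1\le\bar n$ loses a factor of order $1+(\bar n^2/n_0)^{1/6}$ in the worst case, and a suitable penalty never loses more.

Section 2 fixes the model, Section 3 states the results, and Section 4 works through two examples. Section 5 discusses consequences and limitations. Proofs are in the Appendix.

## 2 Preliminaries

Let $\Sigma$ be a positive definite $p\times p$ matrix, with $p$ arbitrary. After a rotation, $\Sigma=\operatorname{diag}(s_1,\dots,s_p)$. For $i=0,1$ we observe
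$$X_i=Z_i\Sigma^{1/2},\qquad y_i=X_iw_i+\epsilon_i,$$
where $Z_i\in\mathbb R^{n_i\times p}$ and $\epsilon_i\in\mathbb R^{n_i}$ have mutually independent standard Gaussian entries. Write $\|u\|_\Sigma^2=u^\top\Sigma u$. Throughout we assume
$$0<\|w_0\|_\Sigma\le1,\qquad N\le n_1\le n_0,$$
where $N$ is a sufficiently large universal constant, and we put $\eta=n_1/n_0$. The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$.

The estimators are
$$\hat\beta_0(\lambda_0)=\arg\min_\beta\ \|y_0-X_0\beta\|^2+\lambda_0\|\beta\|^2,$$
$$\hat\beta_1(\lambda_0,\lambda_1)=\arg\min_\beta\ \|y_1-X_1\beta\|^2+\lambda_1\|\beta-\hat\beta_0(\lambda_0)\|^2,$$
and their expected risks are
$$S(\lambda_0)=\mathbb E\|\hat\beta_0-w_0\|_\Sigma^2,\qquad R(\lambda_0,\lambda_1)=\mathbb E\|\hat\beta_1-w_1\|_\Sigma^2 .$$

Penalties range over $(0,\infty)$ unless stated otherwise. The source penalties $0$ and $\infty$ are defined by limits, and the risks converge by dominated and monotone convergence. Let $\lambda_S\in[0,\infty]$ be any minimizer of $S$. Then $S^*:=S(\lambda_S)\le S(\infty)\le1$.

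For $\rho>0$, the **price of source-optimal training** is
$$\Pi(\rho,n_0,n_1)=\sup_{p,\Sigma,w_0}\ \frac{\inf_{\lambda_1}R(\lambda_S,\lambda_1)}{\inf_{\lambda_0,\lambda_1}R(\lambda_0,\lambda_1)},\qquad\text{with } w_1=\rho w_0 .$$
Here $\rho=\langle w_0,w_1\rangle/\|w_0\|^2$ is the alignment of Hedges (2025). For a general target we use
$$\Delta=\min_{t\ge1}\|w_1-tw_0\|_\Sigma\le\|w_1-w_0\|_\Sigma .$$

Finally, define
$$f_j(\kappa)=\frac{s_j}{s_j+\kappa},\qquad g_j(\kappa)=1-f_j(\kappa),\qquad G_\kappa=\operatorname{diag}(g_j(\kappa)),\qquad D(\kappa)=\sum_jf_j(\kappa)^2 .$$
The *effective penalty* of $\lambda$ at sample size $n$ is the unique $\kappa>0$ with
$$\lambda/\kappa+\sum_jf_j(\kappa)=n.\tag{1}$$
It increases continuously to infinity with $\lambda$. A value $\kappa>0$ arises from some $\lambda>0$ exactly when $\sum_jf_j(\kappa)<n$, and we then call it *attainable*.

We write $\kappa_i$ for the effective penalty of $\lambda_i$ at sample size $n_i$, and $d_i=D(\kappa_i)/n_i$. The values of $\kappa_0,d_0$ at $\lambda_S$ are $\kappa_S,d_S$.

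## 3 Mathematical Results

### 3.1 Finite Sample Risk Formulas

Let
$$B=\big\|G_{\kappa_1}\big(w_1-w_0+G_{\kappa_0}w_0\big)\big\|_\Sigma^2 .$$

**Lemma 3.1.** There are universal constants $d_*,c_*\in(0,1)$ such that, for every $w_1$, $\lambda_0\in[0,\infty]$ and $\lambda_1$:

- (a) if $d_0\le d_*$, then $S(\lambda_0)\asymp\|G_{\kappa_0}w_0\|_\Sigma^2+d_0$;
- (b) if $\max(d_0,d_1)\le d_*$, then $R(\lambda_0,\lambda_1)\asymp B+d_0+d_1$;
- (c) if $\max(d_0,d_1)>d_*$, then $R(\lambda_0,\lambda_1)\ge c_*$.

The source bias is multiplied by $G_{\kappa_1}$, while the source variance $d_0$ appears in full. In particular,
$$R(\lambda_0,\lambda_1)\ge c\min(1,d_0)\quad\text{for every }\lambda_1 .\tag{2}$$

### 3.2 Bounds for Every Target

Define
$$\Gamma(\eta)=\tfrac12\Big(3+\eta+\sqrt{(3+\eta)^2-8}\Big).$$
This function increases from $\Gamma(0)=2$ to $\Gamma(1)=2+\sqrt2$.

**Theorem 3.2 (weaker regularization).** For every $w_1$, every $\lambda_1$ and every $\lambda_0\le\lambda_S$,
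$$R(\lambda_S,\lambda_1)\le\big(\Gamma(\eta)+C\sqrt\zeta\big)R(\lambda_0,\lambda_1),\qquad \zeta=\min\{1,\ S^*+R(\lambda_0,\lambda_1)+1/n_1\}.$$
The constant is sharp. For each $\eta_\infty\in(0,1]$ there is a sequence of such instances and penalties with $\eta\to\eta_\infty$ and $\zeta\to0$ along which the ratio of the two risks tends to $\Gamma(\eta_\infty)$.

No relation between the two task vectors is assumed here. Stronger regularization can gain much more, up to the following bound.

**Theorem 3.3 (any regularization).** For every $w_1$, $\lambda_0$ and $\lambda_1$,
$$R(\lambda_S,\lambda_1)\le C(1+P)\,R(\lambda_0,\lambda_1)+C\Delta^2,\qquad P=(n_1^2/n_0)^{1/4}.$$
If $w_1=\rho w_0$ with $\rho>1$, then $\Delta=0$ and the bound also holds with $P=\sqrt\eta/(\rho-1)$.

### 3.3 The Worst-Case Price

**Theorem 3.4 (main result).** Uniformly over $\rho\ge1$,
$$\Pi(\rho,n_0,n_1)\asymp1+\frac{\sqrt{n_1/n_0}}{\rho-1+n_0^{-1/4}} .$$
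For $0<\rho<1$,
$$c(1-\rho)^4\,n_0\le\Pi(\rho,n_0,n_1)\le C\rho^{-2}\,n_0 .$$

The lower bounds hold even though the target penalty is re-tuned for the source-optimal model. The upper bounds are proved at each fixed $\lambda_1$.

The upper bounds therefore also cover $w_1=\rho w_0+\xi$, where $\xi$ is a centered, square-integrable perturbation independent of the designs and noises. Averaging over $\xi$ adds a nonnegative term that does not involve $\lambda_0$, as (8) below shows.

**Corollary 3.5.**

- (a) For identical tasks, the price stays bounded along a sequence of sample sizes if and only if $n_1=O(\sqrt{n_0})$.
- (b) There is a universal $\rho_*>1$ with the following property. For $n_0=n_1$ large and each $\rho\in[1,\rho_*]$, there is an instance on which every $\lambda_0\le\lambda_S$ gives at least twice the optimal target risk.

By part (b), the isotropic rule that super-alignment calls for weaker regularization does not extend to general covariance.

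### 3.4 Unknown Target Sample Size

A source model is often released before the amount of fine-tuning data is known. For $N\le\bar n\le n_0$, define
$$\Pi^{\mathrm{all}}(n_0,\bar n)=\sup_{p,\Sigma,w_0}\ \inf_{\lambda\in[0,\infty]}\ \sup_{\substack{\rho\ge1\\ N\le n_1\le\bar n}}\ \frac{\inf_{\lambda_1}R(\lambda,\lambda_1)}{\inf_{\lambda_0,\lambda_1}R(\lambda_0,\lambda_1)},\qquad w_1=\rho w_0 .$$
The penalty $\lambda$ may depend on the whole source problem and on $\bar n$, but not on $\rho$ or $n_1$.

**Theorem 3.6.** $\Pi^{\mathrm{all}}(n_0,\bar n)\asymp1+(\bar n^2/n_0)^{1/6}$. The lower bound uses only $\rho=1$ and two target sample sizes.

Planning for fine-tuning thus lowers the exponent from $1/4$ to $1/6$. No choice of a single source penalty lowers it further.

## 4 Worked Examples

In both examples $n_0=n_1=n$ and $w_0=w_1=e_1$, so the two samples have the same distribution.

### 4.1 A Spiked Spectrum

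Let $\Sigma$ have one eigenvalue equal to $1$ and about $n^{1/4}$ eigenvalues of size about $n^{-3/8}$. This is the extremal instance of Appendix A.4. The orders are:

| Source model | $\kappa_0$ | Source risk | Best risk after fine-tuning |
|---|---|---|---|
| Source-optimal | $O(n^{-3/8})$ | $n^{-3/4}$ | $n^{-3/4}$ |
| Over-regularized | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1}$ |

The second model is worse by a factor $n^{1/4}$ before fine-tuning and better by a factor $n^{1/4}$ afterwards.

### 4.2 A Power-Law Spectrum

A polynomial gap does not need a spectrum tailored to $n$. Let $s_j=j^{-\alpha}$ with $\alpha>1$ and $p\ge n$. Let $n$ be large, and allow constants to depend on $\alpha$. For $n^{-\alpha}\le\kappa\le1$, both $\sum_jf_j(\kappa)$ and $D(\kappa)$ have order $\kappa^{-1/\alpha}$.

Lemma 3.1 gives $S^*=O(n^{-2\alpha/(2\alpha+1)})$, and hence $\kappa_S=O(n^{-\alpha/(2\alpha+1)})$. By (2), no fine-tuning of the source-optimal model improves on the rate $n^{-2\alpha/(2\alpha+1)}$. The choice $\kappa_0=\kappa_1=n^{-\alpha/(4\alpha+1)}$ gives the faster iterated Tikhonov rate $n^{-4\alpha/(4\alpha+1)}$.

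## 5 Conclusion

The mismatch between source-optimal and transfer-optimal training has a sharp worst-case order at every fixed alignment $\rho>0$. It is bounded under super-alignment and linear in $n_0$ under imperfect alignment. For identical tasks it is governed by $n_1^2/n_0$.

### 5.1 Practical Implications

In this model, a search over source penalties can be restricted to $\lambda_0\ge\lambda_S$ at the cost of a constant factor, without any knowledge of the target. Restricting it to $\lambda_0\le\lambda_S$ can cost a polynomial factor. This is consistent with the one-sided experiments of Hedges (2025), although we prove nothing about neural networks.

Closely related tasks do not make source validation risk a safe selection criterion. It can be badly misleading once $n_1\gg\sqrt{n_0}$, even when the target sample is a vanishing fraction of the source sample.

### 5.2 Scope and Future Directions

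We assume Gaussian designs, a shared covariance, equal noise levels, a source signal-to-noise ratio at most one, and $n_1\le n_0$. Penalties are tuned by expected risk. Apart from $\Gamma(\eta)$, constants are not optimized.

Theorem 3.4 gives the whole crossover as $\rho$ decreases to $1$, but its two bounds do not match as $\rho$ increases to $1$. That window remains open. So does the price when the source is regularized by early stopping, whose bias decays faster than that of ridge.

## Appendix A: Detailed Proofs

We use two published facts.

- **(F1)** For polynomials of bounded degree in any number of independent standard Gaussians, any two $L^a$ norms with $1\le a<\infty$ are equivalent. The constants depend only on the degree and the exponents (Janson, 1997, Chapter 5).
- **(F2)** If $Y$ is an $n\times4n$ standard Gaussian matrix with $n\ge2$, then for $t\ge1$,
$$\Pr\Big(\|Y^+\|_{\rm op}\ge t\,\frac{e\sqrt{4n}}{3n+1}\Big)\le t^{-(3n+1)}$$
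(Halko et al., 2011, Proposition 10.4).

### A.1 A Single Ridge Regression

Let $X$ be either design, with $n$ rows and columns $\sqrt{s_j}\,z_j$. For $\lambda>0$ put
$$K=\lambda I+\sum_js_jz_jz_j^\top,\qquad A=\lambda(X^\top X+\lambda I)^{-1}=I-X^\top K^{-1}X,$$
$$v_j=s_j^2\,\mathbb E\|K^{-1}z_j\|^2,\qquad V=\sum_jv_j .$$
We have $0\preceq A\preceq I$. The matrix $A$ increases with $\lambda$, and each $v_j$ decreases. Let $\kappa$ solve (1). Abbreviate $f_j,g_j,G,D$ for the values at $\kappa$, and set $d=D/n$ and $\omega=\sqrt{d+1/n}$.

Changing the sign of a column preserves the law of $X$. Hence $\mathbb EA$, $\mathbb E[A\Sigma A]$ and $\mathbb E[(A-G)\Sigma(A-G)]$ are diagonal. Write $\mathbb E[A\Sigma A]=\operatorname{diag}(s_jh_j)$.

Part (b) of the next lemma is close to estimates of Tsigler and Bartlett (2023) and Cheng and Montanari (2024). Like the former, we separate large from small eigenvalues. We include a proof because we need relative errors in expectation, uniformly as $\lambda\to0$.

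**Lemma A.1.**

- (a) For every $j$, $h_j\le1+V$.
- (b) If $n\ge N$ and $d\le d_*$, then for all $u$ and $j$,
$$\mathbb E\|(A-G)u\|_\Sigma^2\le Cd\,\|Gu\|_\Sigma^2,\qquad |v_j-f_j^2/n|\le C\omega f_j^2/n .\tag{3}$$

*Proof of (a).* Fix $j\ne l$. Regard $u=K^{-1}z_j$ and $t=z_l^\top u$ as functions of $y=z_l$. Differentiating gives
$$\mathrm du=-s_l\big(tK^{-1}+K^{-1}yu^\top\big)\mathrm dy,\qquad \mathrm dt=u^\top\mathrm dy+y^\top\mathrm du .$$
Therefore
$$\operatorname{div}_y(tu)=\|u\|^2-s_l\big(t^2\operatorname{Tr}K^{-1}+2t\,u^\top K^{-1}y+\|u\|^2y^\top K^{-1}y\big).$$
The bracket equals $\|K^{-1/2}(tI+yu^\top)\|_F^2\ge0$. All these functions have polynomial growth, so Gaussian integration by parts gives
$$\mathbb Et^2=\mathbb E[y^\top(tu)]=\mathbb E\operatorname{div}_y(tu)\le\mathbb E\|u\|^2 .$$
Since $A_{jl}=-\sqrt{s_js_l}\,t$, this says $s_j\mathbb EA_{jl}^2\le s_lv_j$. Summing over $j\ne l$ and using $A_{ll}^2\le1$ gives $s_lh_l\le s_l(1+V)$.

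*Proof of (b).* Let $K'$ be $K$ with at most two of its rank-one terms deleted. Call $j$ *large* if $s_j>\kappa/8$, and *small* otherwise. A large index has $f_j>1/9$, so the number $k$ of large indices satisfies $k\le81D\le n/2$ when $d_*$ is small.

Let $K_\circ$ be $K'$ with all large terms deleted too, and write $\mathbb EK_\circ=\mu I$. For small $j$,
$$0\le s_j-\kappa f_j\le2\kappa f_j^2,\qquad s_j^2\le2\kappa^2f_j^2 .$$
By (1), $|\mu-n\kappa|\le C\kappa(D+1)$. For small $d_*$ and large $N$ it follows that $n\kappa/2\le\mu\le2n\kappa$.

*Step 1: an inverse moment.* We claim that
$$\big\|\,\|K_\circ^{-1}\|_{\rm op}\big\|_{L^{16}}\le C/(n\kappa).\tag{4}$$
The function $\lambda_{\min}(\cdot)^{-16}$ is convex and decreasing on positive semidefinite matrices. By Jensen's inequality, its expectation can only increase if we replace $\lambda I$ by $(\lambda/\ell)\sum_{i\le\ell}z_i'z_i'^\top$, with fresh Gaussian vectors and $\lambda/\ell\le\kappa/8$.

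The matrix is now a weighted sum of independent Gaussian rank-one terms. The weights lie in $[0,\kappa/8]$ and total $\mu\ge4n\cdot\kappa/8$. Scale them down so that they total exactly $4n\cdot\kappa/8$.

The expectation is convex in the weights. The extreme points of this set of weights have $4n$ entries equal to $\kappa/8$ and the rest zero. The expectation is thus at most its value for $(\kappa/8)YY^\top$, with $Y$ as in (F2). Integrating (F2) proves (4).

*Step 2: the matrix $Q=n\kappa K'^{-1}$ is close to $I$.* Summing over the small indices present in $K_\circ$,
$$\mathbb E\|K_\circ-\mu I\|_F^2=n(n+1)\sum_j s_j^2\le Cn^2\kappa^2D .$$
By (F1) and the bound on $|\mu-n\kappa|$, the $L^{16}$ norm of $\|K_\circ-n\kappa I\|_F$ is at most $Cn\kappa\sqrt{D+1}$.

The matrix $K_\circ^{-1}-K'^{-1}$ is positive semidefinite, has rank at most $k$, and has norm at most $\|K_\circ^{-1}\|_{\rm op}$. Hence
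$$\|Q-I\|_F\le\|K_\circ^{-1}\|_{\rm op}\big(n\kappa\sqrt k+\|K_\circ-n\kappa I\|_F\big).$$
With (4) and Hölder's inequality, this gives
$$\big\|\,\|Q-I\|_F\big\|_{L^8}\le C\sqrt n\,\omega.\tag{5}$$

*Step 3: quadratic forms.* Let $z=z_j$ be a deleted column, so that $z$ is independent of $K'$. Put $q_1=z^\top Qz/n$ and $q_2=\|Qz\|^2/n$. Conditioning on $Q$ and using (F1) and (5), the $L^8$ norm of $\|(Q-I)z\|$ is at most $C\sqrt n\,\omega$. Also $\|z\|^2/n-1$ has $L^4$ norm at most $C/\sqrt n$. Thus
$$\|q_1-1\|_{L^4}+\|q_2-1\|_{L^4}\le C\omega .$$

Let $y$ be the projection of $z$ onto the orthogonal complement of the large columns present in $K'$. Then $y^\top K'y=y^\top K_\circ y$, and Cauchy–Schwarz gives $\|y\|^4\le(y^\top K_\circ y)(z^\top K'^{-1}z)$. That is,
$$\frac1{q_1}\le\frac{y^\top K_\circ y}{\|y\|^2}\cdot\frac1{\kappa\|y\|^2}.$$
The matrix $K_\circ$ is independent of $y$. Given $y$, the first factor is $\lambda$ plus a weighted sum of squared Gaussians, and has $L^8$ norm at most $C\mu$. The variable $\|y\|^2$ is chi-squared with at least $n/2$ degrees of freedom. So $\|1/q_1\|_{L^8}\le C$.

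Set $\phi=1/(g_j+f_jq_1)$. Then $\phi\le1+1/q_1$ and $\phi-1=f_j(1-q_1)\phi$, so
$$\|\phi\|_{L^8}\le C,\qquad\|\phi-1\|_{L^2}\le Cf_j\omega.\tag{6}$$

*Step 4: the entries of $A$.* Take $K'=K_{-j}$, which deletes only the $j$th term. The Sherman–Morrison formula gives
$$A_{jj}=g_j\phi,\qquad K^{-1}z_j=g_j\phi\,K_{-j}^{-1}z_j .$$
Since $s_jg_j=\kappa f_j$, we get $v_j=(f_j^2/n)\,\mathbb E[\phi^2q_2]$. Step 3 shows $|\mathbb E[\phi^2q_2]-1|\le C\omega$, which is the second claim in (3). Also, because $f_j^2\omega^2\le2d$, (6) gives $\mathbb E(A_{jj}-g_j)^2\le Cdg_j^2$.

For $j\ne l$, two applications of Sherman–Morrison give
$$z_j^\top K^{-1}z_l=g_jg_l\,\phi\phi'\,z_j^\top K_{-jl}^{-1}z_l,$$
where $\phi$ and $\phi'$ both satisfy the $L^8$ bound in (6). By (F1) and (5), the last factor has $L^4$ norm at most $C/(\sqrt n\,\kappa)$. Hölder's inequality then gives $s_j\mathbb EA_{jl}^2\le Cs_lg_l^2f_j^2/n$.

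Summing over $j$, the $l$th entry of the diagonal matrix $\mathbb E[(A-G)\Sigma(A-G)]$ is at most $Cd\,s_lg_l^2$. This is the first claim in (3). ∎

By the triangle and Jensen inequalities, (3) implies
$$|\sqrt{h_j}-g_j|\le C\sqrt d\,g_j,\qquad|\mathbb EA_{jj}-g_j|\le C\sqrt d\,g_j.\tag{7}$$
We decrease $d_*$ and increase $N$ so that the relative errors in (7), and in the estimate of $v_j$, are at most $1/2$. These estimates pass to the limits $\lambda=0$ and $\lambda=\infty$. We will increase $N$ finitely many more times below.

### A.2 Finite Sample Risk Formulas

Subscripts $0$ and $1$ now indicate the design. We reserve $H=\mathbb E[A_1\Sigma A_1]=\operatorname{diag}(s_jh_j)$ for the target. Let
$$m(\lambda_0)=\mathbb E\hat\beta_0(\lambda_0),\qquad T(\lambda_0)=\mathbb E\|\hat\beta_0(\lambda_0)-m(\lambda_0)\|_\Sigma^2 .$$
Then $m_j=(1-a_j)w_{0j}$, where $a_j=\mathbb E(A_0)_{jj}\in[0,1]$ increases with $\lambda_0$. The estimators satisfy
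$$\hat\beta_0-w_0=-A_0w_0+X_0^\top K_0^{-1}\epsilon_0,\qquad \hat\beta_1-w_1=A_1(\hat\beta_0-w_1)+X_1^\top K_1^{-1}\epsilon_1 .$$
Independence gives the exact identities
$$S=\|m-w_0\|_\Sigma^2+T,\qquad R=\mathbb E\|\hat\beta_0-w_1\|_H^2+V_1=\|m-w_1\|_H^2+T_H+V_1,\tag{8}$$
where
$$T=V_0+\mathbb E\|(A_0-\mathbb EA_0)w_0\|_\Sigma^2,\qquad T_H=\sum_jh_jv_{0j}+\mathbb E\|(A_0-\mathbb EA_0)w_0\|_H^2.\tag{9}$$
Lemma A.1(a) gives $T_H\le(1+V_1)T$. When $d_0\le d_*$, (3) gives
$$T\le\big(1+C\omega_0+C\|G_{\kappa_0}w_0\|_\Sigma^2\big)d_0\le Cd_0.\tag{10}$$

**Proof of Lemma 3.1.** Part (a) follows from $S=\mathbb E\|A_0w_0\|_\Sigma^2+V_0$, (3) and (7).

For (b), put $U=n_0^{-1}\sum_jg_j(\kappa_1)^2f_j(\kappa_0)^2$. Since $f_j(\kappa_0)\le g_j(\kappa_1)f_j(\kappa_0)+f_j(\kappa_1)$, the triangle inequality gives
$$\sqrt{d_0}\le\sqrt U+\sqrt{\eta d_1}.\tag{11}$$
By (3), (7) and $\eta\le1$,
$$\sum_jh_jv_{0j}+V_1\ge c(U+d_1)\ge c(d_0+d_1).\tag{12}$$
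With (10), this shows $T_H+V_1\asymp d_0+d_1$. By (7), $h_j\asymp g_j(\kappa_1)^2$ and $\|m-(I-G_{\kappa_0})w_0\|_\Sigma^2\le Cd_0$. Hence $\|m-w_1\|_H^2+d_0\asymp B+d_0$, and (8) proves (b).

For (c), suppose first that $d_1>d_*$. Raising $\lambda_1$ until $d_1=d_*$ only decreases $V_1$, so $R\ge V_1\ge cd_*$. If $d_1\le d_*<d_0$, raise $\lambda_0$ until $d_0=d_*$. This only decreases the left side of (12), so again $R\ge cd_*$. ∎

Change the signs of coordinates so that $w_{0j}\ge0$, and put $\delta_j=(w_{0j}-w_{1j})_+$. For every $t\ge1$ we have $\delta_j\le|tw_{0j}-w_{1j}|$, so $\sum_js_j\delta_j^2\le\Delta^2$.

**Lemma A.2 (changing the source penalty).** Let $\lambda\in[0,\infty]$ have $S(\lambda)<\infty$. Write $R=R(\lambda_0,\lambda_1)$ and $\mathcal E=\mathbb E\|\hat\beta_0(\lambda)-m(\lambda_0)\|_\Sigma^2$.

- (a) We have $\mathcal E\le1+T(\lambda)$ and
$$R(\lambda,\lambda_1)\le\Big(\|m(\lambda_0)-w_1\|_H+\sqrt{(1+V_1)\mathcal E}\Big)^2+V_1\le2R+2(1+R)\mathcal E .$$
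- (b) If $\lambda_0\le\lambda$, then $\mathcal E\le S(\lambda)-S(\lambda_0)+T(\lambda_0)\le S(\lambda)$.
- (c) If $\lambda_0\ge\lambda$, then $R(\lambda,\lambda_1)\le R+(1+R)(\Delta^2+T(\lambda))$.

*Proof.* We have
$$\mathcal E=\sum_js_jw_{0j}^2\big(a_j(\lambda)-a_j(\lambda_0)\big)^2+T(\lambda)\le1+T(\lambda).$$
The rest of (a) follows from (8), Minkowski's inequality, Lemma A.1(a) and $V_1\le R$.

For (b), apply $(a-a')^2\le a^2-a'^2$, valid for $0\le a'\le a$, to the same display.

For (c), note that
$$-\delta_j\le w_{1j}-m_j(\lambda)\le w_{1j}-m_j(\lambda_0).$$
The square of the middle term is at most the sum of the squares of the outer terms. Multiply by $s_jh_j$, sum over $j$, and use (8) with $h_j\le1+V_1$. ∎

Part (a) handles large risks: if $T(\lambda)\le C$ and $R\ge c_*$, then $R(\lambda,\lambda_1)\le C'R$. This applies to $\lambda_S$, since $T(\lambda_S)\le S^*\le1$.

### A.3 Bounds for Every Target

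**Proof of Theorem 3.2.** Write $R=R(\lambda_0,\lambda_1)$. If $R\ge c_*$, then $\zeta\ge c_*$ and the preceding remark suffices.

Otherwise Lemma 3.1 gives $d_0,d_1\le\min(d_*,CR)$, so $\omega_0,\omega_1\le C\sqrt\zeta$. By (7) and the monotonicity of $a_j$,
$$\|G_{\kappa_0}w_0\|_\Sigma\le2\|m(\lambda_0)-w_0\|_\Sigma\le2\|m(\lambda_S)-w_0\|_\Sigma\le2\sqrt{S^*}.$$
Put $x_1=\|m(\lambda_0)-w_1\|_H$, $x_2=\sqrt{T_H}$ and $x_3=\sqrt{V_1}$, so that $R=x_1^2+x_2^2+x_3^2$.

Apply Lemma A.2(b) with $\lambda=\lambda_S$. Source optimality gives $\mathcal E\le T(\lambda_0)$. By (10), (11), (3) and (7),
$$(1+V_1)\mathcal E\le(1+C\sqrt\zeta)\,d_0\le(1+C'\sqrt\zeta)(x_2+\sqrt\eta\,x_3)^2 .$$
Lemma A.2(a) now gives
$$R(\lambda_S,\lambda_1)\le(1+C\sqrt\zeta)\big[(x_1+x_2+\sqrt\eta\,x_3)^2+x_3^2\big].$$
The largest eigenvalue of this quadratic form is that of the Gram matrix of $(1,1,\sqrt\eta)$ and $(0,0,1)$. That matrix has trace $3+\eta$ and determinant $2$, so the eigenvalue is $\Gamma(\eta)$.

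*Sharpness.* The Gram matrix at $\eta_\infty$ has positive entries, so the quadratic form has a maximizing direction $(x_1,x_2,x_3)$ with positive entries. Normalize it by $x_2+\sqrt{\eta_\infty}\,x_3=1$. Fix $\gamma\in(0,1)$, let $n_0\to\infty$ with $\eta\to\eta_\infty$, and put
$$k=\lfloor\sqrt{n_0}\rfloor,\qquad s=n_0^{-2},\qquad\Sigma=\operatorname{diag}(s,I_k).$$
Take $w_0$ parallel to $e_1$ with $\|w_0\|_\Sigma^2=(1-\gamma)k/n_0$, and $w_1=(1+x_1)w_0$. Every effective penalty is attainable, and the relative errors in (3) and (7) tend to zero uniformly in the penalties.

If $\kappa_S\le\sqrt s$, then $S^*\ge V_0=(1+o(1))k/n_0>S(\infty)$, which is impossible. So eventually $\kappa_S>\sqrt s$, and $m(\lambda_S)=o(1)\,w_0$.

Choose $\kappa_0=s^2<\kappa_S$ and $\kappa_1=x_2/(1-x_2)$. Then $m(\lambda_0)=(1-o(1))w_0$, $h_1\to1$, $h_j\to x_2^2$ for $j>1$, and $V_1\sim x_3^2k/n_0$. The last term in (9) is $O(d_0\|w_0\|_\Sigma^2)=o(k/n_0)$. Hence $\zeta\to0$, and (8) gives
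$$\liminf\frac{R(\lambda_S,\lambda_1)}{R(\lambda_0,\lambda_1)}\ge\frac{(1-\gamma)(1+x_1)^2+x_3^2}{(1-\gamma)x_1^2+x_2^2+x_3^2}.$$
The right side tends to $\Gamma(\eta_\infty)$ as $\gamma\to0$. A diagonal sequence completes the proof. ∎

The next lemma is the source of the exponents $1/4$ and $1/6$. It shows that a small two-stage risk constrains the bias–variance curve of the source alone.

**Lemma A.3.** Suppose $R=R(\lambda_0,\lambda_1)<c_*$. Let $P$ be either value allowed in Theorem 3.3, and put $\kappa_-=\min(\kappa_0,\kappa_1)$. Then $D(\kappa_-)/n_0\le C_1R$ for a universal $C_1\ge1$. Moreover, for $0<\kappa\le\kappa_-$,
$$\|G_\kappa w_0\|_\Sigma^2\le C\Big(R+\Delta^2+\frac{P^2R^2}{D(\kappa)/n_0}\Big).$$

*Proof.* Lemma 3.1 gives $B+d_0+d_1\le CR$. The first claim follows because $D(\kappa_-)/n_0\le\max(d_0,d_1)$.

Put $\kappa_+=\max(\kappa_0,\kappa_1)$, $g_{ij}=g_j(\kappa_i)$ and $r_j=w_{1j}-w_{0j}+g_{0j}w_{0j}$. Then
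$$B=\sum_js_jg_{1j}^2r_j^2,\qquad g_{0j}w_{0j}\le r_j+\delta_j .$$
Let $J=\{j:g_{0j}w_{0j}>2\delta_j\}$. On $J$ we have $g_{0j}w_{0j}\le2r_j$. Split the sum $\|G_\kappa w_0\|_\Sigma^2$ into three parts.

1. For $j\notin J$, we have $g_j(\kappa)w_{0j}\le2\delta_j$. These terms contribute at most $4\Delta^2$.
2. For $j\in J$ with $s_j\le\kappa_+$, we have $g_j(\kappa_+)\ge1/2$, so $g_j(\kappa)\le2g_{0j}g_{1j}$. These terms contribute at most $16B$.
3. On the remaining set $J_+$, use $g_j(\kappa)\le\kappa/s_j$. These terms contribute at most $\kappa^2L$, where $L=\sum_{j\in J_+}w_{0j}^2/s_j$.

It remains to prove $LW\le CP^2R^2$, where $W=\kappa^2D(\kappa)/n_0$. We may assume $J_+\neq\emptyset$. Then some $s_j$ exceeds $\kappa_1$, so $d_1\ge1/(4n_1)$ and $R\ge c/n_1$.

The function $\kappa^2D(\kappa)$ is increasing, so
$$W\le\kappa_0^2d_0,\qquad W\le\kappa_1^2\eta d_1.\tag{13}$$
On $J_+$ we have $g_{ij}\ge\kappa_i/(2s_j)$. By Cauchy–Schwarz and $\|w_0\|_\Sigma\le1$,
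$$\kappa_0\kappa_1L\le4\sum_{J_+}s_jw_{0j}^2\,g_{0j}g_{1j}\le8\sum_{J_+}s_jw_{0j}\,g_{1j}r_j\le8\sqrt B .$$
Combining this with the geometric mean of the two bounds in (13),
$$LW\le8\sqrt{\eta Bd_0d_1}\le C\sqrt\eta\,R^{3/2}\le C\sqrt{\eta n_1}\,R^2 .$$
Since $\sqrt{\eta n_1}=(n_1^2/n_0)^{1/2}$, this proves the claim for the first value of $P$.

If $w_1=\rho w_0$ with $\rho>1$, then $r_j\ge(\rho-1)w_{0j}$, and so $\kappa_1^2L\le4B/(\rho-1)^2$. The second bound in (13) gives $LW\le C\eta R^2/(\rho-1)^2$. ∎

**Proof of Theorem 3.3.** By Theorem 3.2 and Lemma A.2(a), we may assume $\lambda_0\ge\lambda_S$ and $R=R(\lambda_0,\lambda_1)<c_*$. Put $\tau=C_1(1+P)R$. By Lemma A.2(c), it suffices to show
$$T(\lambda_S)\le C(\tau+\Delta^2).$$
If $\tau>d_*$, this follows from $T(\lambda_S)\le1$. If $d_S\le\tau\le d_*$, it follows from (10).

In the remaining case, $\tau\le d_*$ and $d_S>\tau\ge D(\kappa_-)/n_0$. Choose $\kappa\in(\kappa_S,\kappa_-]$ with $D(\kappa)/n_0=\tau$. This value is attainable for the source because it exceeds $\kappa_S$. Source optimality, Lemma 3.1(a) and Lemma A.3 give
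$$T(\lambda_S)\le S^*\le C\big(R+\Delta^2+P^2R^2/\tau+\tau\big)\le C(\tau+\Delta^2).\qquad∎$$

### A.4 The Worst-Case Price

**Proof of Theorem 3.4.** We first record a lower bound on every risk. With $w_1=\rho w_0$ and $\bar\rho=\min(\rho,1)$,
$$R(\lambda_0,\lambda_1)\ge c\,\bar\rho^2\|w_0\|_\Sigma^2/n_0.\tag{14}$$
This is immediate if $R\ge c_*$. Otherwise Lemma 3.1(b) applies. If some $j$ has $f_j(\kappa_0)\ge\bar\rho/2$ or $f_j(\kappa_1)\ge1/2$, then $d_0+d_1\ge\bar\rho^2/(4n_0)$. If no $j$ does, then $B\ge\bar\rho^2\|w_0\|_\Sigma^2/16$. This proves (14), and shows that the denominators defining the prices are positive.

*Upper bounds.* For $\rho\ge1$ we have $\Delta=0$. Use the smaller available value of $P$ in Theorem 3.3, which is at most $2\sqrt\eta/(\rho-1+n_0^{-1/4})$. For $\rho<1$, use Theorem 3.3 with $\Delta\le\|w_0\|_\Sigma$, $P\le n_0$ and (14).

Both lower bounds use
$$\Sigma=\operatorname{diag}(1,sI_k),\qquad w_0=e_1 .$$
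With $g(\kappa)=\kappa/(1+\kappa)$, we then have
$$\|G_\kappa w_0\|_\Sigma=g(\kappa),\qquad B=g(\kappa_1)^2\big(\rho-1+g(\kappa_0)\big)^2 .$$
We also use the trivial bound $\Pi\ge1$.

*Lower bound for $\rho\ge1$.* Put $\theta=\rho-1+n_0^{-1/4}$ and $P=\sqrt\eta/\theta$. We may assume $P\ge1$. Since $P\le(n_1^2/n_0)^{1/4}$, we have $n_0\le n_1^2$ and $P\le n_1^{1/4}$. For a parameter $M\in[1,P]$, set
$$k=\lceil M/\eta\rceil,\qquad s=\frac1{\theta\sqrt{n_1k}} .$$
Then
$$\frac M{n_1}\le\frac k{n_0}\le\frac{2M}{n_1},\qquad\frac{P^2}{2Mn_1}\le s^2\le\frac{P^2}{Mn_1}.\tag{15}$$
For large $N$ we have $(k+1)/n_0\le3n_1^{-3/4}\le d_*$. Every $\kappa_0>0$ is therefore attainable, and Lemma 3.1(a) always applies. Letting $\kappa_0\to0$ gives
$$S^*\le CM/n_1.\tag{16}$$

Now take $\kappa_0=\theta$ and $\kappa_1=s\sqrt k=1/(\theta\sqrt{n_1})$. This $\kappa_1$ is attainable because $k\le2n_1^{5/4}$ and
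$$\sum_jf_j(\kappa_1)\le1+\sqrt k<n_1 .$$
At these penalties,
$$B\le4\theta^2\kappa_1^2=\frac4{n_1},\qquad d_1\le\frac2{n_1},\qquad d_0\le\frac1{n_0}+\frac1{n_0\theta^4n_1}\le\frac2{n_1}.$$
Lemma 3.1(b) gives
$$\inf_{\lambda_0,\lambda_1}R\le C/n_1.\tag{17}$$

Choose $M=P$. By (15), (16) and Lemma 3.1(a), $g(\kappa_S)\le Cs$. Since $s^2\le n_1^{-3/4}$ is small, $\kappa_S\le C's$. Hence $d_S\ge ck/n_0\ge cP/n_1$. By (2), $R(\lambda_S,\lambda_1)\ge cP/n_1$ for every $\lambda_1$. Dividing by (17) gives $\Pi\ge cP$.

*Lower bound for $\rho<1$.* Put $\delta=1-\rho$. We may assume that $n_0\delta^2$ exceeds a large universal constant, since otherwise $\Pi\ge1$ suffices. Let $t=\gamma\delta$ for a small universal $\gamma\le1/2$, and set
$$k=n_0^2,\qquad s=t/n_0 .$$
At either stage, (1) forces $ks/(s+\kappa)\le n_0$, that is, $s+\kappa\ge t$. So $\kappa\ge t/2$ and $D(\kappa)\le2$. Parts (a) and (b) of Lemma 3.1 therefore apply to all penalties.

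Every $\kappa\ge2t$ is attainable for the source, since then $\sum_jf_j(\kappa)\le1+n_0/2$. Comparing $\kappa_S$ with $2t$ gives
$$g(\kappa_S)^2\le C(\gamma^2\delta^2+1/n_0)\le\delta^2/4 .$$
For every $\lambda_1$ it follows that
$$R(\lambda_S,\lambda_1)\ge c\,g(t/2)^2\delta^2\ge c'\delta^4 .$$
On the other hand, $\kappa_0=\delta/\rho\ge2t$ gives $g(\kappa_0)=\delta$ and $B=0$. Letting $\lambda_1\to\infty$ shows $\inf R\le C/n_0$. Hence $\Pi\ge c\delta^4n_0$. ∎

**Proof of Corollary 3.5.** Part (a) is Theorem 3.4 at $\rho=1$. For (b), use the instance above with $M=P$. By Theorem 3.2, every $\lambda_0\le\lambda_S$ satisfies
$$\inf_{\lambda_1}R(\lambda_0,\lambda_1)\ge c\inf_{\lambda_1}R(\lambda_S,\lambda_1)\ge c'P\inf R .$$
When $n_0=n_1$ is large and $\rho-1$ is below a small universal constant, $c'P\ge2$. ∎

### A.5 Unknown Target Sample Size

**Proof of Theorem 3.6.**

*Upper bound.* Put $P=1+(\bar n^2/n_0)^{1/4}$ and $M=P^{2/3}$. Fix the source problem. Let $R_{\min}$ be the infimum of the risk over all admissible $\rho$, $n_1$ and both penalties. It is positive by (14). Set $\tau=2C_1MR_{\min}$.

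If $2R_{\min}\ge c_*$ or $\tau>d_*$, then $MR_{\min}\ge c$. Choose $\lambda=\infty$. For every admissible configuration with risk $R$, Lemma A.2(a) gives $R(\infty,\lambda_1)\le4R+2\le CMR$.

Otherwise, let $\lambda\in[0,\infty)$ be the smallest source penalty whose effective penalty $\kappa$ satisfies $D(\kappa)/n_0\le\tau$. This choice depends only on the source problem and $\bar n$. By (10), $T(\lambda)\le C\tau$.

Consider any admissible target and penalties, with risk $R=R(\lambda_0,\lambda_1)\ge R_{\min}$. By Lemma A.2(a), we may assume $R<c_*$.

If $\lambda_0\ge\lambda$, then Lemma A.2(c) with $\Delta=0$ gives
$$R(\lambda,\lambda_1)\le R+C\tau\le CMR .$$

If $\lambda_0<\lambda$, then $\lambda>0$, so $D(\kappa)/n_0=\tau$. Also $R\ge cd_0\ge c\tau\ge cMR_{\min}$. Apply Lemma A.3 to an admissible configuration whose risk is at most $2R_{\min}$. Its $\kappa_-$ satisfies $D(\kappa_-)/n_0\le\tau$, so $\kappa\le\kappa_-$. With Lemma 3.1(a) and $P^2=M^3$, we get
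$$S(\lambda)\le C\big(R_{\min}+P^2R_{\min}^2/\tau+\tau\big)\le CM^2R_{\min}\le CMR .$$
Parts (a) and (b) of Lemma A.2 now give $R(\lambda,\lambda_1)\le2R+4S(\lambda)\le CMR$.

*Lower bound.* Now put $P=(\bar n^2/n_0)^{1/4}$. Since $\Pi^{\mathrm{all}}\ge1$, we may assume $P\ge1$. Use the instance of Appendix A.4 with $\rho=1$, $n_1=\bar n$ and $M=P^{2/3}$. By (15), $s^2\asymp M^2/\bar n$ and $s\le1$. Let $\lambda\in[0,\infty]$ have effective penalty $\kappa$.

If $\kappa\le s$, then $D(\kappa)/n_0\ge k/(4n_0)\ge M/(4\bar n)$. By (2) and (17), the ratio at $n_1=\bar n$ is at least $cM$.

If $\kappa>s$, take $n_1=N$. A target penalty with $\kappa_1\le1$ has $d_1\ge1/(4N)$. One with $\kappa_1>1$ has $B\ge g(s)^2/4\ge s^2/16$. Since $N$ is universal, Lemma 3.1 gives
$$\inf_{\lambda_1}R(\lambda,\lambda_1)\ge cs^2\ge cM^2/\bar n .$$
Letting $\lambda_1\to\infty$ and using (16) shows that the optimal risk for this target is at most $S^*\le CM/\bar n$. The ratio is again at least $cM=c(\bar n^2/n_0)^{1/6}$. ∎
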